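# The Disturbance Margin of Saturated Least-Squares Adaptive Control for Scalar Marginally Stable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siriya, Zhu, Nešić and Pu stabilize an unknown scalar linear system with Gaussian noise by combining ordinary least squares, a saturated deadbeat law and a dither. We ask how large an additional bounded, causal, adversarial disturbance this controller tolerates, unmodified, when the plant pole is $\pm1$. If the noise standard deviation is at least seven times the authority of the saturated feedback, the margin is exactly that authority, as it is with known parameters. Below it, all state moments are bounded uniformly in time, however small the dither, although the estimated control direction can be wrong infinitely often. For time-averaged mean square boundedness, we determine the margin at every noise level up to universal constants. It follows that lowering the noise can destroy robustness.

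## I. Introduction

An actuator can hold a marginally stable plant against any load weaker than itself, provided that it pushes the right way. When the plant is unknown, the right way must be learned from data that the load has corrupted. Offsets, friction and actuator errors can all bias a least-squares estimate, and more data does not remove the bias. This raises the question of how much of the actuator's strength is lost to learning.

For known marginally stable plants, mean square boundedness under bounded inputs was studied in [5]. Siriya et al. [1] achieved it for an unknown scalar plant, with no prior knowledge of the control direction. High-probability bounds for multi-dimensional plants and for predictive control followed in [2], [3]. Without saturation, Liu [4] recently proved stability of the ordinary least-squares self-tuning regulator with unknown gain. These adaptive results assume zero-mean noise, and their proofs pass through convergence of the estimates.

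Bounded disturbances are the subject of robust adaptive control. It is classical that they can destabilize unmodified adaptive laws or cause bursts [6]–[8]. The usual remedies are to modify the estimator, for example by a dead zone or a projection [9], or to supply excitation that is large relative to the disturbance [10], [11]. Input constraints are treated in a deterministic setting in [12].

To our knowledge, the disturbance margin of the controller in [1] has not been studied. We add to its plant a bounded disturbance that may depend on the whole past and on the current input, and we leave the controller unchanged. We make two contributions.

First, when the noise or the dither is at least seven times the feedback authority, we show that learning costs no margin at all. In the noise-dominated case the dither may be arbitrarily small compared with the disturbance. This is not an identification result, since we give an example in which the estimated control direction never settles on the true one.

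Second, we find the margin for time-averaged boundedness at all noise and dither levels, up to universal constants. When the noise and the dither are both small, a disturbance far weaker than the actuator can cause a burst proportional to the elapsed time. This is the largest order that bounded inputs allow.

*Notation.* We write $x^+=\max(x,0)$ and $\sigma_r(x)=\max(-r,\min(x,r))$. The symbol $\sum$ without limits runs over $1\le s<t$, and $\sum'$ runs over $\sqrt t\le s<t$. The letters $c,K$ denote positive constants that may change from line to line. They may depend on the problem data, but not on time or on the disturbance strategy.

## II. Problem Setup

Consider the system
$$X_{t+1}=aX_t+bU_t+d_t+W_t,\qquad X_0=x_0\in\mathbb R, \tag{1}$$
under the following assumptions.

- **A1.** The $W_t$ are i.i.d. $\mathcal N(0,\Sigma_W^2)$ with $\Sigma_W>0$.
- **A2.** The unknown parameters satisfy $|a|=1$ and $b\ne0$.
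- **A3.** For some $\mu>0$, $|d_t|\le\mu$. Each $d_t$ is a measurable function of $X_0,U_0,\dots,X_t,U_t$ and of a random element $\Xi$ that is independent of the noise and the dither.

Let $\mathcal D_\mu$ be the class of strategies $d$ satisfying A3. For a given controller, we consider two properties:

- **S1.** $\displaystyle\sup_{d\in\mathcal D_\mu}\sup_{t\ge1}\mathbb E[X_t^2]<\infty$;
- **S2.** $\displaystyle\sup_{d\in\mathcal D_\mu}\sup_{t\ge1}\frac1t\sum_{s=1}^t\mathbb E[X_s^2]<\infty$.

The *uniform margin* $\mu_1$ and the *average margin* $\mu_2$ are the suprema of the $\mu$ for which S1 and S2 hold, respectively, with $\sup\emptyset=0$. Clearly $\mu_1\le\mu_2$.

*Remark.* The case $|a|<1$, also allowed in [1], has infinite margin because the input is bounded. Under A2, no controller with $|U_t|\le U_{\max}$ has a margin above $|b|U_{\max}$, since $d_t=-bU_t$ gives $\mathbb E[X_t^2]=x_0^2+t\Sigma_W^2$.

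## III. Method and Main Results

We recall the controller of [1]. Choose $C,D>0$ with $C+D=U_{\max}$, and apply
$$U_t=\bar U_t+V_t,\qquad \bar U_t=\sigma_D(G_tX_t),\qquad G_t=-\hat a_t/\hat b_t. \tag{2}$$
The dither $V_t$ is i.i.d. uniform on $[-C,C]$ and independent of the noise. For $t\le1$, $(\hat a_t,\hat b_t)$ is a fixed guess with $\hat b_t\neq0$. For $t\ge2$, it is the minimum-norm minimizer of
$$\sum(X_{s+1}-\hat aX_s-\hat bU_s)^2. \tag{3}$$
We index an estimate by the time at which it is used, which is one later than in [1].

The analysis in [1] compares (2) with a *reference system* that uses the true gain $-a/b$. Both margins of that system equal the *feedback authority* $|b|D$. Indeed, Lemma 8 below gives S1 for $\mu<|b|D$, while $d_t=-b\bar U_t$ violates S2. The same disturbance shows that $\mu_2\le|b|D$ for (2).

Our results concern the closed loop (1)–(3) under A1–A3. Put
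$$\omega:=\max(\Sigma_W,\ |b|C).$$

**Theorem 1.** *Suppose $\omega\ge7|b|D$. For every $\mu<|b|D$ and every $r>0$,*
$$\sup_{d\in\mathcal D_\mu}\sup_{t\geq 0}\mathbb E|X_t|^r<\infty .$$
*Hence $\mu_1=\mu_2=|b|D$.*

In particular, if $\Sigma_W\ge7|b|U_{\max}$, then as $C\downarrow0$ the margin of (2) approaches the best margin of any controller, including those that know $(a,b)$.

**Theorem 2.** *The following hold for all $\Sigma_W,C,D>0$.*

1. *If $\mu<|b|D$ and $\mu\le\omega/3$, then S2 holds, and $\mathbb E[X_t^2]\le Kt^{2/3}$ for all $t\ge1$ and $d\in\mathcal D_\mu$.*
2. *If $\mu\ge13\omega$, then for all large $t$,*
$$\sup_{d\in\mathcal D_\mu}\frac1t\sum_{s=1}^t\mathbb E[X_s^2]\ge ct^2 .$$

*Hence $\min(|b|D,\omega/3)\le\mu_2\le\min(|b|D,13\omega)$.*

The proof in [1] rests on the time after which the estimate stays close to $(a,b)$. In the setting of Theorem 1, that time can be infinite.

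**Proposition 3.** *Fix $a,b,D,\Sigma_W$ with $\Sigma_W\ge7|b|D$. There is $\epsilon>0$ with the following property. Whenever $|b|C\le\epsilon$ and $|b|D-\epsilon\le\mu<|b|D$, some $d\in\mathcal D_\mu$ makes $\hat b_t/b<0$ for infinitely many $t$, almost surely.*

## IV. Proof of Main Results

We prove Theorem 1 and Theorem 2(1) here. The constructions for Theorem 2(2) and Proposition 3 are in the Appendix.

### A. Proof Idea

Replace $(X_t,U_t,d_t,W_t)$ by $(a^tX_t,\ a^{t+1}bU_t,\ a^{t+1}d_t,\ a^{t+1}W_t)$. The estimate becomes $(a\hat a_t,\hat b_t/b)$, and (2) keeps its form with $(C,D)$ replaced by $(|b|C,|b|D)$. **We therefore take $a=b=1$ in all proofs.**

Let $e_s=U_s+d_s$ and $\Delta_s=X_{s+1}-X_s=e_s+W_s$. Define
$$R_t=\sum X_s^2,\quad P_t=\sum X_sU_s,\quad H_t=\sum U_s^2,\quad S_t=\sum U_s\Delta_s,$$
$$L_t=-\sum X_s\Delta_s=\tfrac12\Big(\sum\Delta_s^2+X_1^2-X_t^2\Big). \tag{4}$$
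For $t\geq3$ the Gram matrix of (3) is almost surely invertible, and the normal equations give
$$\hat b_t\,(H_t-P_t^2/R_t)=N_t:=S_t+P_tL_t/R_t. \tag{5}$$
So $\hat b_t$ has the sign of $N_t$. Direct expansion gives
$$N_{s+1}-N_s=\frac{R_{s+1}}{R_s}\Big(U_s-\frac{P_{s+1}}{R_{s+1}}X_s\Big)\Big(\Delta_s+\frac{L_{s+1}}{R_{s+1}}X_s\Big). \tag{6}$$
For $s\ge2$, $N_{s+1}$ is affine in $W_s$, and its slope $(R_s/R_{s+1})(U_s-P_sX_s/R_s)$ is almost surely nonzero. Also $\hat b_2=U_1X_2/(X_1^2+U_1^2)$. Thus (2) is almost surely well defined.

We first show that $S_t$ is positive and at least of order $t$. By (5), a wrong direction then requires $P_t$ and $L_t$ to have opposite signs, which can happen in two ways.

- If $P_t>0>L_t$, the estimator attributes a runaway state to an unstable pole. A monotone quantity shows that this cannot persist.
- If $P_t<0<L_t$, the coefficient of $X_s^2$ in (6) is positive, so a growing state restores the correct sign. This is a form of the self-stabilization described in [13].

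### B. Supporting Results

Write $\mathbb E_s$ for expectation given $\Xi$ and $(V_i,W_i)_{i<s}$, and put $\bar e_s=\mathbb E_se_s$. Call time $s$ *saturated* if $|\bar U_s|=D$.

A statement about time $t$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(t^{-n})$ for every $n$, uniformly in $d$. All $o(\cdot)$ bounds in such statements are deterministic and uniform in $d$. By a union bound, such a statement holds w.o.p. at all times $s\ge t^\eta$ simultaneously, for any fixed $\eta>0$. Since $\mathbb E|X_t|^r=O(t^r)$, the exceptional event contributes $o(1)$ to every moment of $X_t$.

We use two standard martingale bounds.

**(M1)** If every moment of the martingale differences $\xi_s$, $s\le t$, is bounded by a constant times a power of $\log t$, then w.o.p. all their sums over subintervals are at most $t^{0.6}$ in modulus. This follows from the Burkholder and Markov inequalities.

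**(M2)** Let $\xi_s$ be conditionally $\sigma^2$-sub-Gaussian, let $f_s$ be predictable, and put $v=1+\sum f_s^2$. By [14, Theorem 1], $(\sum f_s\xi_s)^2\le2\sigma^2v\log(\sqrt v/\delta)$ with probability at least $1-\delta$. So if $v\le t^K$ w.o.p., then $|\sum f_s\xi_s|\le\sqrt v\log t$ w.o.p.

**Lemma 4.** *For any $\mu$, the following hold w.o.p.*

1. *For $0\le i\le j\le t$, $|\sum_{s=i}^{j-1}W_s|\le j-i+\log^2t$, and hence $|X_j-X_i|\le K(j-i)+\log^2t$.*
2. *$ct\le\sum\Delta_s^2\le Kt$ and $t+|X_t|^3\le KR_t$.*
3. *Uniformly in $\alpha,\beta\in\mathbb R$,*
$$\sum(\alpha X_s+\beta U_s)^2=\sum(\alpha X_s+\beta\bar U_s)^2+\tfrac13\beta^2C^2t+o(\alpha^2R_t+\beta^2t)\ \ge\ c(\alpha^2R_t+\beta^2t).$$
4. *$(\hat a_t-1)^2R_t+(\hat b_t-1)^2t\le Kt$.*

*Proof.* Item 1 follows from the Gaussian tail bound.

By (M1), $\sum\Delta_s^2=\sum e_s^2+\Sigma_W^2t+o(t)$. Hence $4R_t\ge\sum_{s=1}^{t-2}\Delta_s^2\ge ct$. If $|X_t|>t^{1/3}$, item 1 shows that at least $c|X_t|$ preceding states have modulus at least $|X_t|/2$. This proves item 2.

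For the equality in item 3, expand the square, apply (M2) to $\sum X_sV_s$, and apply (M1) to $\sum\bar U_sV_s$ and $\sum(V_s^2-C^2/3)$. For the inequality, use $\sum(\alpha X_s+\beta\bar U_s)^2\ge\eta(\alpha^2R_t/2-\beta^2D^2t)$ with a small $\eta\in(0,1]$.

Finally, the vector $((\hat a_t-1)X_s+(\hat b_t-1)U_s)_s$ is an orthogonal projection of $(d_s+W_s)_s$. Its squared norm is at most $Kt$, so item 3 gives item 4. ∎

Let $\varepsilon_s=X_{s+1}-\hat a_sX_s-\hat b_sU_s$ be the prediction error, and put $p_s=\mathbb E_s\varepsilon_s$. The deadbeat law gives
$$p_s=X_s+\bar e_s\quad\text{at unsaturated times.} \tag{7}$$

**Lemma 5.** *For any $\mu$, w.o.p.*
$$\sum\nolimits'p_s^2\le\sum e_s^2+o(t), \tag{8}$$
$$\sum\nolimits'p_s^2+\sum\big((\hat a_t-1)X_s+(\hat b_t-1)U_s\big)^2\le\mu^2t+o(t). \tag{9}$$

*Proof.* Let $\mathrm{RSS}_t$ be the minimum of (3), $\Gamma_t$ its Gram matrix, and $Z_s=(X_s,U_s)^\top$. We use the classical recursion (cf. [15])
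$$\mathrm{RSS}_{s+1}-\mathrm{RSS}_s=\varepsilon_s^2/(1+Z_s^\top\Gamma_s^{-1}Z_s).$$
By Lemma 4, $Z_s^\top\Gamma_s^{-1}Z_s\le K(X_s^2/R_s+1/s)=o(1)$ for $s\ge\sqrt t$. Since $\mathrm{RSS}_t\le Kt$, we get $\sum'\varepsilon_s^2\le\mathrm{RSS}_t+o(t)$.

Write $\varepsilon_s=p_s+q_s+W_s$ with $q_s=e_s-\bar e_s-\hat b_sV_s$. The variable $q_s$ is conditionally centred. It is bounded on the predictable event $\{|\hat b_s|\le K\}$, which holds w.o.p. throughout the range. Thus (M1) and (M2) give
$$\sum\nolimits'\varepsilon_s^2\ge\sum\nolimits'p_s^2-2\Big(1+\sum\nolimits'p_s^2\Big)^{1/2}\log t+\Sigma_W^2t-o(t).$$
It follows that $\sum'p_s^2\le\mathrm{RSS}_t-\Sigma_W^2t+o(t)$. Comparing with the model $(1,0)$ gives $\mathrm{RSS}_t\le\sum\Delta_s^2$, which proves (8). By Pythagoras, $\mathrm{RSS}_t$ plus the second sum in (9) equals $\sum(d_s+W_s)^2\le(\mu^2+\Sigma_W^2)t+o(t)$, which proves (9). ∎

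**Lemma 6.** *If $\mu<D$ and $\mu\le\omega/3$, then w.o.p. $S_t\ge ct+\frac79D|X_t|$.*

*Proof.* **Step 1.** We claim that at saturated times,
$$\mathbb E_s[U_se_s]\ge\tfrac79D|\bar e_s|+\delta,\qquad \mathbb E_se_s^2\le2\mathbb E_s[U_se_s], \tag{10}$$
where $\delta=\frac29D(D-\mu)$. By symmetry take $\bar U_s=D$, so that $\bar e_s>0$. Let $m=2D/9$. Then
$$\mathbb E_s[(U_s-\tfrac79D)e_s]\ge mD+C^2/3-\mu\,\mathbb E|m+V_s|,\qquad \mathbb E|m+V_s|=m+\frac{((C-m)^+)^2}{2C}.$$
The AM–GM inequality gives $m((C-m)^+)^2\le4C^3/27$, which says that $D\,\mathbb E|m+V_s|\le mD+C^2/3$. So the lower bound above is at least $(D-\mu)m=\delta$. The second claim follows from $e_s^2=2U_se_s-U_s^2+d_s^2$ and $\mathbb E_sU_s^2\ge D^2$.

**Step 2.** We show that w.o.p.
$$S_t+K|X_t|\ge ct. \tag{11}$$
Suppose first that $\mu\le C/3$. With $u=(\mathbb E_sU_s^2)^{1/2}\ge C/\sqrt3$, we have $\mathbb E_s[U_se_s]\ge u(u-\mu)\ge c$, and (M1) gives (11).

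Otherwise $\Sigma_W\ge3\mu$. Put
$$Y_s=U_se_s-\tfrac14e_s^2+\tfrac\mu3\big(|X_{s+1}|-|X_s|\big).$$
At saturated times, Jensen's inequality and (10) give
$$\mathbb E_sY_s\ge\tfrac12\mathbb E_s[U_se_s]-\tfrac13D|\bar e_s|\ge\delta/2.$$
At unsaturated times, (7) gives $|X_s|\le|p_s|+\mathbb E_s|e_s|$. Also $U_se_s\ge e_s^2-\mu|e_s|$ and $\mathbb E_s|X_{s+1}|\ge\mathbb E|W_s|\ge3\mu\sqrt{2/\pi}$. Therefore
$$\mathbb E_sY_s+\tfrac14p_s^2\ge\mathbb E_s\big[\tfrac34e_s^2-\tfrac43\mu|e_s|\big]+\big(\tfrac14p_s^2-\tfrac\mu3|p_s|\big)+\sqrt{\tfrac2\pi}\,\mu^2\ge\Big(\sqrt{\tfrac2\pi}-\tfrac{16}{27}-\tfrac19\Big)\mu^2>0.$$
Sum over $\sqrt t\le s<t$. By (8), the terms $-\frac14e_s^2$ absorb the terms $\frac14p_s^2$, and (M1) gives (11).

**Step 3.** Let $\tau$ be the last time up to $t$ with $|X_\tau|\le\sqrt t$. By Lemma 4, $\tau\ge t^{1/3}$, so (11) gives $S_\tau\ge c\tau-o(t)$. For $\tau<s<t$, Lemma 4 gives $R_s\ge ct^{3/2}$, hence $\hat a_s\ge1/2$ and $|G_s|\ge c$. These times are therefore saturated. By (10) and (M1), for either choice of sign,
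$$\sum_{s=\tau}^{t-1}\big(U_s\mp\tfrac79D\big)\Delta_s\ge\delta(t-\tau)-o(t).$$
Thus $S_t-S_\tau\ge\frac79D|X_t|+\delta(t-\tau)-o(t)$, and the lemma follows. ∎

The next proof needs the constant $7/9$ to exceed $3/4$.

**Lemma 7.** *If $\mu<D$ and $\mu\le\omega/3$, then w.o.p. the inequality $\hat b_t<0$ implies*
$$R_t\le Kt,\qquad c\le-P_t/R_t\le K,\qquad c\le L_t/R_t\le K. \tag{12}$$

*Proof.* Let $\bar P_t=\sum X_s\bar U_s$ and $t_0=\lceil t^{0.04}\rceil$. We work on the event that Lemmas 4 and 6, and the bound $|P_s-\bar P_s|\le\sqrt{1+R_s}\log s$ from (M2), hold at all $s\in[t_0,t]$. If $\hat b_s<0$, then (5) gives
$$-P_sL_s/R_s>cs+\tfrac79D|X_s|. \tag{13}$$

Suppose $P_s<0<L_s$. By (4), $L_s\le Ks$, so $|P_s|/R_s\ge c$. Together with $P_s^2\le R_sH_s\le KsR_s$, this gives $R_s\le Ks$ and $|P_s|\le Ks$. Then (13) gives $L_s/R_s\ge c$. The upper bounds in (12) follow from $R_s\ge cs$.

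Call $s$ *explosive* if instead $\hat b_s<0$ and $P_s>0>L_s$. It remains to show that $t$ is not explosive. At an explosive time, (4) gives $X_s^2\ge cs$ and $-L_s\le X_s^2/2$. Hence (13) and Lemma 4(2) give
$$P_s\ge\frac{14D}{9}\frac{R_s}{|X_s|},\qquad P_s\ge cs|X_s|\ge cs^{3/2}. \tag{14}$$
The first bound implies $P_s/\sqrt{R_s}\ge cs^{1/4}$, so $\bar P_s=(1+o(1))P_s$.

The sum $\bar P$ increases at step $s$ only if $\hat a_s<0$ or $\hat b_s<0$. If such an $s$ is not explosive, then $R_s\le Ks$, by Lemma 4(4) or by the case already treated. In that case $\bar P_{s+1}\le D\sqrt{sR_{s+1}}\le Ks$. So
$$\bar P_{s+1}\le\max(\bar P_s,Ks)\quad\text{at non-explosive times.} \tag{15}$$

Now suppose that $t$ is explosive. If $\bar P_s\le s^{5/4}$ for some $s\in[t_0,t]$, then $s$ is not explosive by (14), and $\bar P_{s+1}\le(s+1)^{5/4}$ by (15). Induction would show that $t$ is not explosive. Hence $\bar P_s>s^{5/4}$ throughout $[t_0,t]$, and there $\bar P$ increases only at explosive times.

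We claim that
$$\Lambda_s:=\bar P_s^{1.55}/R_s$$
is nonincreasing on $[t_0,t]$. Only explosive steps need checking. At such a step, $\bar P$ is multiplied by at most $1+z$, where $z=D|X_s|/\bar P_s=o(1)$. By (14), $R$ is multiplied by at least $1+(\frac{14}9-o(1))z$. Since $14/9>1.55$, the claim follows.

Finally, $\bar P_{t_0}^2\le D^2t_0R_{t_0}$ gives $\Lambda_{t_0}\le Kt^{0.04}$. But (14) gives
$$\Lambda_t\ge cR_t^{0.55}|X_t|^{-1.55}\ge c|X_t|^{0.1}\ge ct^{0.05},$$
a contradiction for large $t$. ∎

The last lemma is a drift estimate of the type in [16].

**Lemma 8.** *Let $\mu<D$ and $g>0$. There are variables $Q_t\ge0$ with $\mathbb Ee^{cQ_t}\le K$ such that, whenever $\tau\le t$ and $G_s\le-g$ for all $\tau<s<t$,*
$$|X_t|\le\big(|X_\tau|-c(t-\tau)\big)^++Q_t.$$

*Proof.* Let $\gamma=(D-\mu)/4$. Choose $y\ge D/g$ so large that $\mathbb E_s|X_{s+1}|-|X_s|\le-2\gamma$ on the event $\{G_s\le-g,\ |X_s|\ge y\}$. Put $\zeta_s=|X_{s+1}|-|X_s|+\gamma$ on this event, and $\zeta_s=-\gamma$ off it. Then $\mathbb E_s\zeta_s\le-\gamma$ and $|\zeta_s|\le K+|W_s|$, so $\mathbb E_se^{c\zeta_s}\le e^{-c\gamma/2}$ for small $c$. Set $Q_0=0$ and
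$$Q_t=y+\gamma+\max_{0\le i<t}\Big(|\Delta_i|+\sum_{s=i+1}^{t-1}\zeta_s\Big).$$
A geometric series bounds $\mathbb Ee^{cQ_t}$. For the pathwise bound, telescope from the last $i\in(\tau,t)$ with $|X_i|<y$, or from $i=\tau$ if there is none. ∎

### C. Proof of Theorem 1

The hypotheses of Lemmas 6 and 7 hold, because $\mu<D\le\omega/7$.

**Step 1: w.o.p. $\hat a_t\ge0.1$.** Put $\alpha=\hat a_t-1$ and $\beta=\hat b_t-1$. By (9) and Lemma 4, w.o.p.
$$\sum\nolimits'p_s^2+\sum(\alpha X_s+\beta\bar U_s)^2+\tfrac13\beta^2C^2t\le D^2t. \tag{16}$$

Suppose $C\ge7D$. Then (16) gives $|\beta|\le1/4$ and $|\alpha|\sqrt{R_t}\le\frac54D\sqrt t$. Also $\mathbb E_se_s^2\ge(C/\sqrt3-\mu)^2\ge9D^2$, so $4R_t\ge9D^2t$ w.o.p., as in the proof of Lemma 4(2). Hence $|\alpha|\le5/6$.

Suppose instead that $\Sigma_W\ge7D$. For $m\geq0$ let
$$\psi_m(x)=\min\big\{2.25D,\ \operatorname{dist}(x,\,[-2D,2D]\cup\{-m,m\})\big\}.$$
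For $u<2.25D$, the set $\{\psi_m\le u\}$ has length at most $4D+6u$. The conditional density of $X_{s+1}$ is at most $1/(\sqrt{2\pi}\Sigma_W)\le1/(17.5D)$. Therefore
$$\mathbb E_s\psi_m(X_{s+1})^2\ge\int_0^{2.25D}2u\Big(1-\frac{4D+6u}{17.5D}\Big)du>1.3D^2.$$
Since $\psi_m^2$ is Lipschitz in $m$, (M1) and a finite grid show that w.o.p. $\sum'\psi_m(X_s)^2\ge1.25D^2t$ for all $m\in[0,K]$.

If $|\alpha|\ge0.9$, take $m=|\beta/\alpha|D\le K$. At saturated times $|\alpha X_s+\beta\bar U_s|\ge0.9\,\psi_m(X_s)$. At unsaturated times $|p_s|\ge\psi_m(X_s)$, by (7) and $|\bar e_s|\le2D$. The left side of (16) is then at least $0.81\cdot1.25\,D^2t>D^2t$, a contradiction.

Since $|\hat b_t|\le K$ w.o.p., there is $g>0$ such that w.o.p. $|G_t|\ge g$ and $G_t$ has the sign of $-N_t$.

**Step 2: the state is small when the direction is wrong.** We prove that for every $r>0$,
$$\mathbb E\big[|X_t|^r\mathbf 1_{\{G_t>-g\}}\big]\le K_r. \tag{17}$$
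Let $\phi(x)=(|x|-D/g)^+$ and $2\delta=\min(D-\mu,\ \mathbb E\phi(W_0))>0$. On $\{G_s\ge g\}$ we have $\mathbb E_s\phi(X_{s+1})\ge\phi(X_s)+2\delta$. For $|X_s|>D/g$ this is Jensen's inequality. For $|X_s|\le D/g$ it holds because $\mathbb E\phi(x+W_0)$ is smallest at $x=0$. By Azuma's inequality for sub-Gaussian differences, the events
$$B_n=\{G_s\ge g\text{ for all }t-n<s<t,\ \ |X_t|<\delta(n-1)\},\qquad 1\le n\le t,$$
have probability at most $Ke^{-cn}$.

Work on the event that Step 1 and Lemmas 4 and 7 hold throughout $[t/2,t]$, and suppose $G_t>-g$. Let $n\ge1$ be the length of the run of times ending at $t$ on which $G_s\ge g$. Lemmas 4 and 7 give $|X_t|\le Kt^{1/3}$. So for large $t$, the case $n>t/2$ implies $B_{\lfloor t/2\rfloor}$ and is excluded w.o.p.

If $n\le t/2$, then $N_{t-n}>0>N_t$. For $t-n\le s<t$, (12) holds at time $s+1$, and $1\le R_{s+1}/R_s\le K$. Hence (6) gives
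$$N_{s+1}-N_s\ge cX_s^2-K(1+W_s^2).$$
Summing, and using $X_t^2\le2X_{t-1}^2+2\Delta_{t-1}^2$, we obtain
$$X_t^2\le\Psi_n:=K\sum_{s=t-n}^{t-1}(1+W_s^2).$$
A run of length $n$ therefore implies either $B_n$ or $\Psi_n\ge\delta^2(n-1)^2$. Both events have probability at most $Ke^{-cn}$. By the Cauchy–Schwarz inequality, the left side of (17) is at most
$$o(1)+K\sum_{n\ge1}(\mathbb E\Psi_n^r)^{1/2}e^{-cn}\le K_r.$$

**Step 3.** Apply Lemma 8 with $\tau$ the last time up to $t$ at which $G_\tau>-g$, or $\tau=0$ if there is none. For $x\ge0$ and $n\ge1$ we have $((x-cn)^+)^r\le x^{r+2}/(cn)^2$. Summing over the possible values of $\tau$ and using (17),
$$\mathbb E\big[\big((|X_\tau|-c(t-\tau))^+\big)^r\big]\le|x_0|^r+K_r+\sum_{n\ge1}\frac{K_{r+2}}{(cn)^2}.$$
This bound is independent of $t$ and $d$, and the theorem follows. ∎

### D. Proof of Theorem 2(1)

Let $t_0=\lceil t^{1/3}\rceil$. By Lemmas 4(4) and 7, there are $K_0,g>0$ such that w.o.p., for every $s\in[t_0,t]$, the inequality $R_s>K_0s$ implies $G_s\le-g$.

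Let $\tau$ be the last $s\in[t_0,t]$ with $R_s\le K_0s$, or $\tau=t_0$ if there is none. In either case Lemma 4 gives $R_\tau+|X_\tau|^3\le Kt$. Apply Lemma 8 at each time in $[\tau,t]$. Since $\sum_{n\ge0}((x-cn)^+)^2\le K(1+x^3)$ for $x\ge0$, we obtain w.o.p.
$$\sum_{s=1}^tX_s^2\le Kt+2\sum_{s=1}^tQ_s^2,\qquad |X_t|\le Kt^{1/3}+Q_t.$$
Taking expectations completes the proof. ∎

## V. Examples

System 3 of [1] has $a=1$, $b=0.5$ and $\Sigma_W=1.5$, and is run with $C=0.1$ and $D=0.9$. Theorem 2 gives $\mu_2=0.45$ exactly. By comparison, the estimation bound $|\hat b_t-b|\le\sqrt3\,\mu/C+o(1)$ implied by (9) certifies the control direction only for $\mu$ below about $0.029$.

For the same plant with $C=0.01$ and $D=0.41$, Theorem 1 gives $\mu_1=\mu_2=0.205$. No controller with this input bound exceeds $0.21$. If only the noise is changed, to $\Sigma_W=0.005$, Theorem 2 shows that both margins fall to at most $0.065$.

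## VI. Conclusion

For a scalar plant with pole $\pm1$, the controller of [1] keeps the full disturbance margin of its reference system when $\omega\ge7|b|D$, and loses part of it when $\omega<|b|D/13$. Its average margin is always of order $\min(|b|D,\omega)$.

We have not optimized the constants $3$, $7$ and $13$. For $\omega<7|b|D$, we have bounded the uniform margin only from above, and it remains open whether it can be smaller than the average margin. The multi-dimensional case is also open.

## Appendix

### A. Proof of Theorem 2(2)

As in [6], [8], the disturbance first misleads the estimator and then triggers a burst. Rescale so that $\omega=1$. Put $k=\sqrt3/C\ge\sqrt3$ and $r_s=X_{s+1}+kU_s$. The disturbance will imitate the plant $(0,-k)$ until time $T$. In Steps 1 and 2, constants do not depend on the large integer $t_0$.

**Step 1: initialization.** Take $d_s=0$ for $s<t_0$. Consider a path with $X_1=1$, $U_1\ne0$, and $r_s=0$ for $1\le s<t_0$. Choose $V_2$ so that $(X_1,U_1)$ and $(X_2,U_2)$ are linearly independent. The estimate then equals $(0,-k)$ from time $3$ on. For $s\ge3$, let $-kV_s$ repeat the pattern $1,1,-1,-1$.

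On this path $P_{t_0}$, $R_{t_0}-t_0$ and $k^2H_{t_0}-t_0$ are bounded independently of $t_0$. By continuity and the full support of the noise, there is an event $\Omega_0$ of positive probability, determined by time $t_0$, on which at $t=t_0$
$$|X_t|\le2,\quad|G_t|\le t^{-1/3},\quad |P_t|+|R_t-t|+|k^2H_t-t|+\Big|\sum X_sr_s\Big|+\Big|\sum U_sr_s\Big|\le K.$$

**Step 2: imitation.** For $t_0\le s<T$, define recursively
$$J_s=\sum_{i=t_0}^{s-1}X_im_i,\qquad m_s=X_s-\sigma_{10}(\kappa_sX_s),\qquad d_s=\sigma_{13}\big(m_s-X_s-(k+1)U_s\big),$$
where $\kappa_s=3/2$ if $J_s>0$ and $\kappa_s=1$ otherwise. Let $\vartheta$ be the first $s\ge t_0$ with $|X_s|>\log^2s$ or $|G_s|>s^{-1/3}$.

For $t_0\le s<\min(\vartheta,T)$ we have $k|\bar U_s|\le0.1$, so $(k+1)|U_s|<3$. Thus $d_s$ is not clipped, and
$$X_{s+1}=m_s-k\bar U_s+\xi_s,\qquad r_s=m_s+W_s,\qquad \xi_s:=W_s-kV_s.$$
The $\xi_s$ are i.i.d. and symmetric, with variance in $[1,2]$ and fourth moment at most $10.8$.

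Fix $t\in(t_0,T]$. We claim that, conditionally on $\Omega_0$ and outside an event of probability $Kt^{-2}$, the event $\{\vartheta\ge t\}$ implies
$$\begin{gathered}|X_t|\le\log^2t,\qquad R_t\ge t/2,\\ |k^2H_t-t|+\Big|\sum X_sr_s\Big|\le Kt^{0.6},\qquad|P_t|+\Big|\sum U_sr_s\Big|\le Kt^{0.68}.\end{gathered} \tag{18}$$

For the first bound, iterate $|X_{s+1}|\le\max(|X_s|-8,6)+|W_s|$. This bounds $|X_t|$ by a constant plus the maximum of a random walk with negative drift, which has an exponential tail. The other bounds follow from $|\bar U_s|\le s^{-1/3}\log^2s$, from $X_{s+1}^2\ge\xi_s^2+2\xi_s(m_s-k\bar U_s)$, and from (M1) for sums stopped at $\vartheta$, provided that $|J_t|\le Kt^{0.6}$. We now verify this last condition.

If $J_s\le0$, then $X_sm_s\ge0$. Hence $J_t\ge-K\log^4t$. For the upper bound, let $h(x)=x^4/30-x^2/2$ and $m=x-\sigma_{10}(3x/2)$. Then
$$xm+\mathbb Eh(m+\xi_s)-h(x)\le x^2-\tfrac12(x-m)^2+\tfrac1{30}(m^4-x^4+12m^2)-0.14\le-0.14.$$
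To check the last inequality, use $m=-x/2$ for $|x|\le20/3$, and $x^2-m^2\ge100/3$ otherwise. The term $k\bar U_s$ changes the expectation by at most $Ks^{-1/3}\log^8s\le0.1$. So $X_sm_s\le h(X_s)-\mathbb E_sh(X_{s+1})$ whenever $J_s>0$. Summing over the last run of positive $J_s$ and applying (M1) gives $J_t\le Kt^{0.6}$. This proves the claim.

Under (18), the normal equations give $|\hat a_t|\le Kt^{-0.4}$ and $|\hat b_t+k|\le Kt^{-0.32}$. Hence $|G_t|\le t^{-1/3}$, so $\vartheta>t$. We may therefore fix $t_0$ so large that, for every $T>t_0$, (18) holds at $t=T$ with probability at least $\mathbb P(\Omega_0)/2$.

**Step 3: the burst.** Set $d_s=13$ for $s\ge T$, and let $A_t=\sum X_sX_{s+1}=\sum X_sr_s-kP_t$. Since $S_t=\sum U_sr_s-kH_t-P_t$, (18) gives, for large $T$,
$$|A_T|+|P_T|\le T^{0.7},\qquad S_T=-T/k+o(T).$$
Intersect this event with the events of Lemma 4 on $[T,2T]$ and of (M1) for $U_sW_s$. For large $T$ the probability remains at least $\mathbb P(\Omega_0)/3$. For $t=T+n\le2T$ we then have
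$$|X_t|\le K(n+\log^2T),\qquad|P_t|\le K(T^{0.7}+n^2),\qquad|A_t|\le K(T^{0.7}+n^3),$$
$$|L_t|\le K(T+n^2),\qquad S_t\le-T/k+Kn+o(T),\qquad|\hat b_t|\le K.$$

We show by induction that $\bar U_{T+n}\ge-1$ for $0\le n\le\epsilon T$, where $\epsilon>0$ is a small constant. Suppose this holds for all smaller indices. Then $e_{T+j}\ge11$ for $j<n$, so
$$X_{T+j}\ge10j-3\log^2T\qquad(j\le n). \tag{19}$$
It follows that $R_t\ge c(T+n^3)$ and $A_t\ge cn^3-KT^{0.7}$. Hence $|P_tL_t|/R_t\le K(T^{0.7}+n)$. For small $\epsilon$, (5) gives $N_t\le-T/(2k)$ and $\hat b_t\le-c$. Now use $\hat a_t=(A_t-P_t\hat b_t)/R_t$.

- If $n\le T^{0.24}$, then $|\hat a_t|\le KT^{-0.28}$ and $|X_t|\le KT^{0.24}$, so $|\bar U_t|\le1$.
- If $n>T^{0.24}$, then $\hat a_t>0$ and $X_t>0$, so $\bar U_t>0$.

This closes the induction. Given a large horizon $t$, choose $T=\lceil t/(1+\epsilon)\rceil$. Then (19) gives $\sum_{s=1}^t\mathbb E[X_s^2]\ge ct^3$. ∎

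Using $\Xi$ to select $T=2^j>t_0$ with probability proportional to $2^{-j}$ gives a single disturbance whose time-averaged mean square is unbounded.

### B. Proof of Proposition 3

Let $M$ be large and $\epsilon=M^{-2}$. In this proof, $O$ and $o$ refer to $M\to\infty$, and constants depend only on $D$ and $\Sigma_W$. Define
$$f(x)=-\tfrac D2\operatorname{sgn}(x)\mathbf 1_{\{|x|>M\}},\qquad d_s=\sigma_\mu\big(f(X_s)-U_s\big).$$
Suppose that, with positive probability, $\hat b_s>0$ for all large $s$. By Step 1 of the proof of Theorem 1 and the Borel–Cantelli lemma, on almost every such path $G_s<0$ eventually. Then $|f(X_s)-U_s|\le D+C$, so eventually
$$|e_s-f(X_s)|\le2\epsilon .$$

By Theorem 1 and the martingale strong law, the time average of $\mathbb E_s\varphi(X_{s+1})-\varphi(X_s)$ tends to zero almost surely for each polynomially bounded $\varphi$. We use three choices of $\varphi$.

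First take $\varphi=u^4$, where $u(x)=(|x|-M)^+$. Its drift is at most $K-Du(X_s)^3$, so the upper time average of $u(X_s)^3$ is $O(1)$. Fix a path, and a sequence of times along which all the averages below converge. Denote their limits by $\langle\cdot\rangle$, and put $\nu=\langle\mathbf 1_{\{|X|>M\}}\rangle$.

Next take $\varphi=x^2$. Then $L_t/t$ tends to
$$\ell:=-\langle Xe\rangle=\tfrac12\big(\Sigma_W^2+\langle e^2\rangle\big)\in[c,K].$$
Moreover $\ell\ge DM\nu/2-O(1/M)$. Hence $\nu=O(1/M)$, and
$$\lim S_t/t=\langle Ue\rangle\le D^2\nu/2+O(\epsilon)\le(1+o(1))D\ell/M. \tag{20}$$

Finally take $\varphi(x)=M^2\chi(x/M)$, where $\chi$ is even and $\chi''(y)=\frac45|y|-y^2-\frac1{30}$ on $[-1,1]$. Since $\chi'(1)=1/30>0$, we can extend $\chi$ so that $\chi'$ is bounded and nonnegative on $[1,\infty)$, and $\chi''$ is bounded and Lipschitz. Then $f\varphi'\le0$, and Taylor's formula bounds the drift by
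$$\tfrac12\Sigma_W^2\chi''(X_s/M)+K\mathbf 1_{\{|X_s|>M\}}+O(1/M).$$
So $\langle\chi''(X/M)\rangle\ge-o(1)$. Together with $\langle u^3\rangle=O(1)$, this gives
$$\langle X^2\rangle\le\tfrac45M\langle|X|\rangle-\big(\tfrac1{30}-o(1)\big)M^2.$$

By (7) and (9), unsaturated times contribute at most $3D$ to $\langle|X|\rangle$. Therefore, for large $M$,
$$-\lim P_t/t=\langle|X||\bar U|\rangle\ge D\langle|X|\rangle-3D^2\ge\frac{5D}{4M}\langle X^2\rangle. \tag{21}$$
Combining (5), (20) and (21) gives $\lim N_t/t\le(-\frac14+o(1))D\ell/M<0$. This contradicts $\hat b_t>0$ for all large $t$. ∎
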